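# Topological Linear System Identification via Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topological class of a linear system records the features of its trajectories that survive a continuous change of coordinates. Jongeneel, Sutter and Kuhn used a moderate deviation principle to bound the probability that a projected least squares estimator puts a stable system in the wrong class. We give a short, self-contained proof of their theorem. The estimator is a ratio of two sample covariance matrices, and each entry of their fluctuations is, up to scale, a convex combination of sums of independent random variables. By Jensen's inequality, the estimator therefore leaves a fixed neighborhood of the true matrix only with exponentially small probability. On a small enough neighborhood the projection does nothing and the topological class is constant.

## I. Introduction

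Let states $x_t\in\mathbb R^n$ be generated by
$$x_{t+1}=\theta x_t+w_t,\qquad x_0\sim\nu,\tag{1}$$
where $w_t$ is noise and the unknown matrix $\theta$ is stable and invertible. After observing $x_0,\dots,x_T$, one can form the least squares estimator
$$\widehat\theta_T=A_TB_T^{-1},\qquad A_T=\frac1T\sum_{t=1}^T x_tx_{t-1}^{\mathsf T},\qquad B_T=\frac1T\sum_{t=1}^T x_{t-1}x_{t-1}^{\mathsf T}.\tag{2}$$
This estimate can be qualitatively wrong. For $n=1$, an error in its sign turns monotone decay into oscillation. Jongeneel, Sutter and Kuhn [1] map $\widehat\theta_T$ to a stable matrix $\mathcal P(\widehat\theta_T)$ and ask whether this matrix is *topologically equivalent* to $\theta$. Their main result [1, Theorem III.1] bounds the probability of failure by $e^{-ra_T+o(a_T)}$, for an explicit $r>0$ and every speed $1\ll a_T\ll T$. Our aim is to prove this result from first principles.

**Related work.** The proof in [1] minimizes a rate function over a set of wrongly oriented estimates, and it imports three results:

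- a moderate deviation principle for a rescaled estimator [2, Proposition 3.4], which rests on work of Yu and Si [3] and Worms [4];
- the fact that $\mathcal P$ preserves orientation, which comes from linear quadratic control [2];
- the topological classification of stable linear isomorphisms [5].

Another possible starting point is the finite-sample theory of least squares [6]–[8], where exponential concentration is well known. Those analyses seek sharp sample complexities and need heavier tools. The streamlined proof of Jedra and Proutiere [8] combines the Hanson–Wright inequality, covering nets and self-normalized martingale bounds. It also assumes $x_0=0$ and independent noise coordinates, neither of which is assumed in [1].

Our ingredients are classical. Expanding sample covariances in products of noise variables is standard in time series analysis [9], [10]. Writing a dependent sum as a convex combination of independent sums and applying Jensen's inequality is due to Hoeffding [11, §5]; see also Janson [12]. The closest argument we know in system identification is that of Yang and Shin [13], who truncate the memory of the system at a lag of order $\log T$ and sort the resulting noise windows into independent groups. We need no truncation, and two groups suffice at every lag. The topological step is a version of the textbook fundamental domain construction [5].

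**Contributions.** We prove [1, Theorem III.1] in full by showing directly that, for some $c>0$ and all $T\ge1$,
$$\mathbb P_\theta\big(\mathcal P(\widehat\theta_T)\overset{t}{\not\sim}\theta\big)\le 4n^2e^{-cT}.$$
Any such bound beats $e^{-ra_T}$ for large $T$, so no sharp constant has to be computed. This removes both the moderate deviation principle and the minimization of its rate function. It also lets us work arbitrarily close to $\theta$, where $\mathcal P$ is the identity, so neither control theory nor the global classification is needed. What remains is Lemma II.2 and Proposition II.4. We prove both, using nothing deeper than Banach's fixed point theorem and the inequalities of Jensen and Markov.

**Notation.** We write $\Theta$ for the set of real $n\times n$ matrices with spectral radius below $1$, and $\mathsf{GL}(n,\mathbb R)$ for the invertible matrices. For a matrix $M$, $\|M\|_{\max}$ is the largest absolute entry and $\|M\|_\infty$ is the largest absolute row sum. The $i$-th coordinate of $w_t$ is $w_{t,i}$. Finally, $1\ll a_T\ll T$ abbreviates $a_T\to\infty$ and $T/a_T\to\infty$.

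## II. Preliminaries

The deterministic half of the argument is in §II-A and the probabilistic half is in §II-B.

### A. Topological equivalence of nearby linear systems

**Definition II.1 (Topological equivalence and orientation).** For $F,G\in\mathbb R^{n\times n}$ we write $F\overset{t}{\sim}G$ if some homeomorphism $\varphi$ of $\mathbb R^n$ satisfies $\varphi\circ F=G\circ\varphi$. The orientation of an invertible $F$ is $\operatorname{or}(F)=\operatorname{sign}\det F$.

The following lemma is classical. We include its proof to keep the argument self-contained.

**Lemma II.2 (Structural stability).** *Every $F\in\Theta\cap\mathsf{GL}(n,\mathbb R)$ has a neighborhood $U\subset\Theta\cap\mathsf{GL}(n,\mathbb R)$ such that $\operatorname{or}(G)=\operatorname{or}(F)$ and $G\overset{t}{\sim}F$ for all $G\in U$.*

*Proof.* Stability, invertibility and orientation persist under small perturbations, so only $\varphi$ has to be found. Equip $\mathbb R^n$ with the norm $\|x\|_*=\sum_{k\ge0}\|F^kx\|_2$ and let $D$ be its closed unit ball. We have $\|Fx\|_*<\|x\|_*$ for $x\ne0$. By compactness, $F$ and all nearby $G$ have operator norm below $1$.

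Multiplying $x$ by a cutoff function gives a Lipschitz map $\chi$ with $\chi(x)=x$ on $FD$ and $\chi(x)=0$ for $\|x\|_*\ge1$. Put
$$h(x)=x+(GF^{-1}-I_n)\chi(x).$$
For $G$ near $F$, the second term is $\frac12$-Lipschitz. Then $h$ is onto by Banach's fixed point theorem, and $\|h(x)-h(y)\|_*\ge\frac12\|x-y\|_*$, so $h$ is a homeomorphism. It fixes all $x$ with $\|x\|_*\ge1$, and $h\circ F=G$ on $D$. Hence it maps $D\setminus FD$ onto $D\setminus GD$.

The shells $F^k(D\setminus FD)$, $k\in\mathbb Z$, form a locally finite partition of $\mathbb R^n\setminus\{0\}$, as do the corresponding shells for $G$. Thus
$$\varphi(0)=0,\qquad \varphi=G^k\circ h\circ F^{-k}\quad\text{on }F^k(D\setminus FD)$$
defines a bijection with $\varphi\circ F=G\circ\varphi$.

The formula for shell $k$ also holds on its closure. Indeed, any additional point is $F^{k+1}y$ with $\|y\|_*=1$. It lies in shell $k+1$, and its image is $G^{k+1}h(y)=G^{k+1}y=G^kh(Fy)$. So $\varphi$ is continuous away from $0$. It is continuous at $0$ because $\varphi(F^kD)=G^kD$ for all $k$. The same reasoning with $(G,F,h^{-1})$ in place of $(F,G,h)$ shows that $\varphi^{-1}$ is continuous. ∎

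### B. Concentration of sample covariances

The following conditions are in force for the rest of the paper.

**Assumption II.3 (Stable system with light-tailed noise).**

1. *The matrix $\theta$ lies in $\Theta$, and $\nu$ is invariant for (1).*
2. *The $w_t$ are i.i.d. and independent of $x_0$, with mean zero and covariance $S_w\succ0$.*
3. *For some $\alpha>0$ we have $\mathbb E_\theta[e^{\alpha\|w_0\|_2^2}]<\infty$.*

These are the hypotheses of [1], except that we do not require the noise to have a positive density.

Stability gives $K=\sum_{j\ge0}\|\theta^j\|_\infty\in[1,\infty)$. Extend the noise to an i.i.d. sequence indexed by $\mathbb Z$. Letting $t\to\infty$ in $x_t=\theta^tx_0+\sum_{j=0}^{t-1}\theta^jw_{t-1-j}$ shows that $\nu$ is the law of $\sum_{j\ge0}\theta^jw_{-1-j}$. Without changing the law of the trajectory, we may therefore take
$$x_t=\sum_{j\ge0}\theta^jw_{t-1-j}.\tag{3}$$
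With $S_\theta=\sum_{j\ge0}\theta^jS_w(\theta^j)^{\mathsf T}\succ0$, this gives $\mathbb E_\theta[A_T]=\theta S_\theta$ and $\mathbb E_\theta[B_T]=S_\theta$.

Call a variable $\xi=\pm(w_{s,i}w_{t,l}-\mathbb E_\theta[w_{s,i}w_{t,l}])$ a *centered product*. Centered products have only finitely many different laws. Since $|w_{s,i}w_{t,l}|\le\frac12(\|w_s\|_2^2+\|w_t\|_2^2)$, each satisfies $\mathbb E_\theta[e^{\alpha|\xi|}]<\infty$. Thus $\lambda\mapsto\log\mathbb E_\theta[e^{\lambda\xi}]$ is smooth near $0$, where its value and slope vanish. So there is a $C>0$, depending only on the noise law, such that every centered product satisfies
$$\mathbb E_\theta[e^{\lambda\xi}]\le e^{C\lambda^2}\qquad\text{for }0\le\lambda\le1/C.\tag{4}$$

**Proposition II.4 (Exponential concentration).** *Let $\Delta_T=\max\{\|A_T-\theta S_\theta\|_{\max},\|B_T-S_\theta\|_{\max}\}$. For all $T\ge1$ and $\varepsilon\in(0,1]$,*
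$$\mathbb P_\theta(\Delta_T\ge\varepsilon)\le4n^2\exp\Big(-\frac{\varepsilon^2T}{16CK^4}\Big).$$

*Proof.* Let $Y$ be one of the $4n^2$ entries of $\pm T(A_T-\theta S_\theta)$ and $\pm T(B_T-S_\theta)$. By (3), each coordinate of $x_t$ or $x_{t-1}$ is a linear combination of the variables $w_{t-j,i}$. Its coefficients do not depend on $t$, and their absolute values add up to at most $K$. Multiplying out and subtracting means, we see that $Y$ is a linear combination of sums
$$\sum_{t=1}^T\big(w_{t-j,i}\,w_{t-k,l}-\mathbb E_\theta[w_{t-j,i}\,w_{t-k,l}]\big),\tag{5}$$
with coefficients whose absolute values add up to at most $K^2$. The expansion converges absolutely, almost surely and in $L^1$, because the products have uniformly bounded first moments.

If $j=k$, the terms of (5) are independent. If $d=|j-k|>0$, two distinct terms share a noise vector only when their indices $t$ differ by exactly $d$. In that case, split (5) into two sums according to the parity of $\lfloor t/d\rfloor$. Within each of them the terms use disjoint sets of noise vectors, so they are independent.

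Splitting at most doubles the total weight of the coefficients. Absorbing signs into the terms, and giving any unused weight to the empty sum, we obtain
$$\frac{Y}{2K^2}=\sum_m p_mZ_m,\qquad p_m\ge0,\qquad\sum_mp_m=1,$$
where the $p_m$ are deterministic and each $Z_m$ is a sum of at most $T$ independent centered products. Whatever the dependence between different $Z_m$, Jensen's inequality and (4) give
$$\mathbb E_\theta\big[e^{\lambda Y/(2K^2)}\big]\le\sum_mp_m\,\mathbb E_\theta\big[e^{\lambda Z_m}\big]\le e^{C\lambda^2T}\qquad\text{for }0\le\lambda\le1/C.$$
Markov's inequality with $\lambda=\varepsilon/(4CK^2)$ yields $\mathbb P_\theta(Y\ge\varepsilon T)\le e^{-\varepsilon^2T/(16CK^4)}$. Summing over the choices of $Y$ completes the proof. ∎

It remains to recall the *reverse $I$-projection* of [2]:
$$\mathcal P(\theta')\in\arg\min_{\vartheta\in\Theta}\ \tfrac12\operatorname{tr}\big(S_w^{-1}(\theta'-\vartheta)S_\vartheta(\theta'-\vartheta)^{\mathsf T}\big).$$
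As $S_w\succ0$ and $S_\vartheta\succ0$, the objective is nonnegative and vanishes only at $\vartheta=\theta'$. Hence
$$\mathcal P(\theta')=\theta'\qquad\text{for all }\theta'\in\Theta.\tag{6}$$
This is the only property of $\mathcal P$ that we use.

## III. Main results

We now combine the two halves. Any outcome for which $\widehat\theta_T$, its orientation or its projection is undefined counts as a misclassification. The inequalities (8a) and (8b) below are the statement of [1, Theorem III.1].

**Theorem III.1 (Misclassification bounds).** *Let Assumption II.3 hold and let $\theta$ be invertible. There is a $c>0$ such that, for all $T\ge1$,*
$$\mathbb P_\theta\Big(\{\operatorname{or}(\widehat\theta_T)\ne\operatorname{or}(\theta)\}\cup\{\mathcal P(\widehat\theta_T)\overset{t}{\not\sim}\theta\}\Big)\le4n^2e^{-cT}.\tag{7}$$
*Consequently, for every sequence $1\ll a_T\ll T$ and for $r=\frac12\lambda_{\min}(S_w^{-1/2}S_\theta S_w^{-1/2}-I_n)$,*
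$$\limsup_{T\to\infty}\frac1{a_T}\log\mathbb P_\theta\big(\operatorname{or}(\widehat\theta_T)\ne\operatorname{or}(\theta)\big)\le-r,\tag{8a}$$
$$\limsup_{T\to\infty}\frac1{a_T}\log\mathbb P_\theta\big(\mathcal P(\widehat\theta_T)\overset{t}{\not\sim}\theta\big)\le-r.\tag{8b}$$
*In fact, both left-hand sides equal $-\infty$.*

*Proof.* Let $U$ be the neighborhood of $\theta$ from Lemma II.2. The map $(A,B)\mapsto AB^{-1}$ is defined and continuous near $(\theta S_\theta,S_\theta)$, and it sends this point to $\theta$. So there is an $\varepsilon\in(0,1]$, independent of $T$, such that $\widehat\theta_T$ exists and lies in $U$ whenever $\Delta_T<\varepsilon$. On that event $\operatorname{or}(\widehat\theta_T)=\operatorname{or}(\theta)$, and (6) gives $\mathcal P(\widehat\theta_T)=\widehat\theta_T\overset{t}{\sim}\theta$.

Proposition II.4 now yields (7) with $c=\varepsilon^2/(16CK^4)$. The remaining claims follow because $(\log(4n^2)-cT)/a_T\to-\infty$. ∎

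### A. Implications of Theorem III.1

The proof is complete, and the rest of the paper only interprets the result.

*1) The role of $r$.* Any proof of (8a) or (8b) for all speeds must establish exponential decay. To see this, write the probability in question as $e^{-b_T}$ and suppose that $b_T/T\to0$ along a subsequence. Set $a_T=\sqrt{T(1+b_T)}$ on that subsequence and $a_T=\sqrt T$ elsewhere. Then $1\ll a_T\ll T$, but $b_T/a_T\to0$ along the subsequence, which contradicts the bound for any $r>0$. So [1, Theorem III.1] is equivalent to exponential decay in $T$, and its truth does not depend on which positive number $r$ is used. This explains why a proof with crude constants loses nothing.

*2) The smallest singular value.* The dependence on $\sigma_{\min}(\theta)^2$ emphasized in [1] also appears in our bound. Take
$$\varepsilon=\min\{1,\ \sigma_{\min}(\theta)\lambda_{\min}(S_w)/n\}.$$
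Since $S_\theta\succeq S_w$, the event $\Delta_T<\varepsilon$ implies $\|A_T-\theta S_\theta\|_2<\sigma_{\min}(\theta S_\theta)$. The segment from $\theta S_\theta$ to $A_T$ then consists of invertible matrices, so $\operatorname{or}(A_T)=\operatorname{or}(\theta)$. Invertibility of $A_T$ also forces $x_0,\dots,x_{T-1}$ to span $\mathbb R^n$, so $B_T\succ0$. Proposition II.4 thus gives, for every $T\ge1$,
$$\mathbb P_\theta\big(\operatorname{or}(\widehat\theta_T)\ne\operatorname{or}(\theta)\big)\le4n^2\exp\Big(-\frac{T}{16CK^4}\min\Big\{1,\frac{\sigma_{\min}(\theta)^2\lambda_{\min}(S_w)^2}{n^2}\Big\}\Big).$$
We do not claim that the dependence on $n$ or $K$ is sharp.

## IV. Numerical example

A scalar example, which can be evaluated by hand, shows that the speed $T$ in (7) is optimal. Let $n=1$, $\theta\in(0,1)$ and $w_t\sim\mathcal N(0,1)$. The orientation is misclassified exactly when $N=\sum_{t=1}^Tx_tx_{t-1}\le0$.

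Let $\mathbb Q$ make $x_0,\dots,x_T$ independent centered Gaussians, with variance $1$ for $t\in\{0,T\}$ and variance $1/(1+\theta^2)$ otherwise. Expanding the squares in the density of the stationary trajectory gives
$$\frac{d\mathbb P_\theta}{d\mathbb Q}=\kappa_Te^{\theta N},\qquad\kappa_T=\sqrt{1-\theta^2}\,(1+\theta^2)^{-(T-1)/2}.$$
Under $\mathbb Q$, the variable $N$ is symmetric, as one sees by flipping the sign of every second state, and its variance is at most $T$. Chebyshev's inequality gives $\mathbb Q(-\sqrt{2T}\le N\le0)\ge\frac14$. Therefore
$$\tfrac14e^{-\theta\sqrt{2T}}\kappa_T\le\mathbb P_\theta(N\le0)\le\kappa_T.$$
The exact decay rate is thus $\frac12\log(1+\theta^2)$, in agreement with the large deviation principle of Bercu, Gamboa and Rouault [14]. It is smaller than $r=\theta^2/(2(1-\theta^2))$. For $\theta=\frac12$, the two values are about $0.112$ and $0.167$. In particular, (8a) does not extend to $a_T=T$ with the same $r$.
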